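\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{One Random Bit per Node: Structural Representations of\\ Almost All Node Sets of Every Graph in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structural representation of a node set is a complete isomorphism invariant of the set together with its graph. The labeling trick obtains one by marking the set with zero-one labels and applying a node-most-expressive graph neural network (GNN). No polynomial-time network of this kind is known, and finding one would put graph isomorphism in P. We show that random labels remove this obstacle. We give a deterministic canonical form for zero-one labeled graphs that runs in expected polynomial time on \emph{every} graph when the labels are random. The edges are not perturbed, and the fraction of nodes labeled one may be as small as $\exp(-(\log n)^{c})$. So in every graph, almost all node sets have structural representations computable in polynomial time. If the graph carries one random binary feature, the same holds for all node sets at once. Lowering the fraction to $n^{-\delta}$ would put graph isomorphism in ZPP. The main step is a structure theorem: after three rounds of message passing along the pair colors of the graph, two nodes can share a color only if they are almost interchangeable up to small repeated pieces.
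\end{abstract}

\section{Introduction}

Link, motif and subgraph prediction all ask for a representation of a set of nodes. Srinivasan and Ribeiro~\cite{SR} showed that the strongest one needed is a \emph{structural representation}, which takes equal values on two sets exactly when an isomorphism carries one to the other. Zhang, Li, Xia, Wang and Jin~\cite{ZLXWJ} explained how to obtain it from single-node representations. Their \emph{labeling trick} marks the target set, in the simplest case with one bit per node, and runs a GNN on the marked graph. This accounts for the success of methods such as SEAL~\cite{SEAL} and Distance Encoding~\cite{DE}.

Their theorem assumes a \emph{node-most-expressive} GNN, one that separates all non-isomorphic nodes. They note that no polynomial-time implementation is known. This leaves a basic question: on an arbitrary graph, when can structural representations actually be computed? The known polynomial-time guarantees restrict the graph, draw it at random, or change its edges at random. We leave the graph arbitrary and take only the labels to be random.

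Two examples show what one bit can and cannot do. First, take two stars with $m$ leaves each. Message passing sees only how many leaves of each star are marked, so the two centers tie with probability about $m^{-1/2}$. In a large graph many such ties survive. Second, take the $m\times m$ rook's graph and compare two rows. Each cell gets a name, the number of marks in its column. The rows tie only if they have equally many marked cells of every name, which is far less likely. The argument has a circular step, however, since the bits being counted also determine the names. In a dense graph, flipping one bit can change half of all the names.

We prove that these two examples are essentially the only behaviors. Either the graph supplies a linear statistic that names a given large set of nodes diversely, or the set lies among large classes of near-twins (Lemma~\ref{lem:dichotomy}). In the first case ties are very unlikely, despite the circularity (Lemma~\ref{lem:anti}). In the second case we can either borrow names from other nodes or compress the near-twins. This gives a description of everything that random labels fail to separate (Theorem~\ref{thm:sep}). What remains is small enough for group-theoretic methods, and we obtain a \textbf{canonical form in expected polynomial time for every graph} (Theorem~\ref{thm:main}). Node and edge features and directed edges are allowed throughout.

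\section{Preliminaries}

A graph $\tA$ on an $n$-element set $V$ assigns a feature to each ordered pair of nodes. Features and labels are strings of length polynomial in $n$. We identify a node set with its zero-one labeling $x\in\{0,1\}^V$. We call $x$ \emph{$p$-random} if its entries are independent and equal to $1$ with probability $p$.

\begin{definition}
A \textbf{structural representation} is a function of $(\tA,x)$ that takes equal values on two inputs if and only if they are isomorphic. A \textbf{canonical form} is a structural representation whose value is a copy of the input on $\{1,\dots,n\}$.
\end{definition}

\begin{definition}
A \textbf{coherent configuration} is a coloring $c$ of $V\times V$ such that colors of diagonal pairs occur only on the diagonal, $c(u,v)$ determines $c(v,u)$, and $c(u,v)$ determines the multiset $\{\!\{(c(u,t),c(t,v)):t\in V\}\!\}$. The classes of $v\mapsto c(v,v)$ are its \textbf{fibers}.
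\end{definition}

The two-dimensional Weisfeiler--Leman algorithm (2-WL) computes such a coloring from $\tA$ in polynomial time. Its colors determine the features and have isomorphism-invariant names. We always compute $c$ \emph{without} the labels $x$. We use the following standard facts~\cite{CP}.

Each color $R$ joins one fiber to one fiber, and we write $R(u)=\{t:c(u,t)=R\}$. The real matrices whose entries depend only on the color form an algebra $\cC$. It is closed under transposition and under the entrywise product $\circ$. For a fiber $Y$, the $Y\times Y$ blocks form an algebra $\cC_Y$. Every element of $\cC_Y$ has constant diagonal. The spectral projections of its symmetric elements, and hence the projections onto ranges of its elements, lie in $\cC_Y$. All projections in this paper are orthogonal. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

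Define the \emph{valency} and, for $u,v$ in one fiber, the \emph{distinguishing number}~\cite{B81}:
\[
\val(u,v)=|\{t:c(u,t)=c(u,v)\}|,\qquad d(u,v)=|\{t:c(u,t)\ne c(v,t)\}|.
\]
Both depend only on $c(u,v)$. The function $d$ is a metric on each fiber, and $\val(u,v)\le\val(u,t)\val(t,v)$ for all $u,t,v$.

If an equivalence relation on $V$ is a union of colors, its classes carry a \emph{quotient} coherent configuration. The color of a pair of classes is the set of colors between them. Any one of these colors determines the set.

\begin{fact}[Babai~\cite{B16,B19}]\label{fact:babai}
There are a constant $a\ge1$ and a deterministic algorithm with the following property. Given a permutation group of degree $m$ and a string of length $m$, it finds a canonical representative of the orbit of the string, a group element carrying the string to it, and its stabilizer. It runs in time $\exp(O(\log^a m))$ times a polynomial in the input length. In particular, graphs on $m$ nodes have canonical forms within this bound.
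\end{fact}

Groups are given by generators. We take the lexicographically first coset representatives along the standard stabilizer chain, so the output depends only on the group.

We also use an observation of Odlyzko~\cite{O}. If $x$ is $p$-random, and on some event $r$ fixed coordinates are determined by the others, then the event has probability at most $\max(p,1-p)^r$. This applies to any linear system of rank $r$.

\section{The limitations of message passing and of small node sets}

We first record two limits on what can be expected. All proofs are in the appendix. The first limit is that no architecture bounded by a fixed level of the WL hierarchy suffices, even with random labels.

\begin{proposition}\label{prop:wl}
For every $k$ there are arbitrarily large graphs $\tA$ such that, for $p\le1/2$ and $p$-random $x$, $k$-WL fails to identify $(\tA,x)$ with probability tending to $1$.
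\end{proposition}

The second is that very sparse labels leave the full isomorphism problem in place.

\begin{proposition}\label{prop:barrier}
Fix $0<\delta<1$. Suppose some structural representation can be computed in expected polynomial time on every graph when $x$ is $n^{-\delta}$-random. Then graph isomorphism is in \textnormal{ZPP}.
\end{proposition}

\section{Random zero-one labels for multi-node representation}

\subsection{Main theorem}

In our main theorem, the graph may also carry a further node labeling $\lambda$, which an adversary chooses after seeing $x$. Below, $\kappa_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
For each integer parameter $\kappa\ge\max(\kappa_0,\log^{a+1}n)$, one deterministic algorithm computes a canonical form of all $n$-node inputs $(\tA,x,\lambda)$. For every graph $\tA$, every $p\in[1/\kappa,1-1/\kappa]$ and $p$-random $x$, its running time satisfies
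\[
\E_x\max_\lambda\ \mathrm{time}(\tA,x,\lambda)\ \le\ n^{O(1)}\exp\big(O(\log^a\kappa)\big).
\]
In particular, fix $0<c_*<1/a$ and put $\varepsilon=\exp(-(\log n)^{c_*})$. A single algorithm runs in expected polynomial time for all graphs and all $p\in[\varepsilon,1-\varepsilon]$.
\end{theorem}

There are two ways to read the theorem. In the first, $x$ marks the target set.

\begin{corollary}\label{cor:sets}
For every graph and every $k\in[\varepsilon n,(1-\varepsilon)n]$, the structural representation of a uniformly random $k$-node set can be computed in expected polynomial time. The same holds for a uniformly random subset of $V$.
\end{corollary}

In the second, $x$ is a node feature and $\lambda$ marks the target set. This supplies the encoder that the labeling trick assumes.

\begin{corollary}\label{cor:all}
Add one $p$-random binary feature, with $p\in[\varepsilon,1-\varepsilon]$, to any graph. For each fixed $C>0$, with probability at least $1-n^{-C}$, \textbf{every} node, link and node set of the resulting graph has its structural representation computed in time $n^{C+O(1)}$.
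\end{corollary}

\subsection{Redundant nodes}

The two stars show that repeated small pieces cause ties. We now locate all such pieces in an arbitrary coherent configuration. Let $L$ be a sufficiently large integer.

\begin{definition}
A fiber $Y$ and its nodes are \textbf{$L$-redundant} if the balls $\{z\in Y:d(w,z)\le L\}$ have at least $L^5$ elements. The \textbf{port} of $w\in Y$ is then $Q=\{z\in Y:d(w,z)\le 2L\}$, and its \textbf{exceptional set} is
\[
X(w)=\{t\in V:\ c(t,z)=c(t,w)\text{ for at most half of all }z\in Q\}.
\]
If every node of $X(w)$ is redundant, we call $w$ \textbf{closed} and $X(w)$ a \textbf{piece}.
\end{definition}

For example, attach many paths of length two to a hub. Each path, without the hub, is a piece. The middle nodes form one port and the end nodes form another.

\begin{lemma}\label{lem:red}
Let $w$ be $L$-redundant with port $Q$.
\begin{enumerate}
\item[(a)] The ports partition each redundant fiber. Whether $t\in X(w)$ depends only on $c(t,w)$.
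\item[(b)] $w\in X(w)$ and $|X(w)|\le2\diam Q\le4L$, where the diameter is taken in $d$.
\item[(c)] If $t\in X(w)$, then $\val(t,w)$ and $\val(w,t)$ are at most $4L$. If $\val(t,w)\le L^5/2$, then $t\in X(w)$.
\item[(d)] Two exceptional sets are equal or disjoint. In particular, the pieces partition the closed nodes.
\item[(e)] All pieces that meet a given port meet the same set of at most $4L$ ports. We call this set a \textbf{family}.
\item[(f)] Contract each port of closed nodes to a point, and let $\bar c$ be the quotient configuration. If $t$ and $z$ are not in a common piece, then $\bar c(\bar t,\bar z)$ determines $c(t,z)$.
\end{enumerate}
\end{lemma}

We call the quotient in (f) the \emph{$L$-compression}. We write $\bar V$ for its node set, $\bar v$ for the image of $v$, and $\bar d$ for its distinguishing number.

\subsection{What three rounds of message passing separate}

Consider message passing with the pair colors as edge types:
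\[
\chi_0(v)=x_v,\qquad \chi_{i+1}(v)=\{\!\{(c(v,t),\chi_i(t)):t\in V\}\!\}.
\]
The color $\chi_{i+1}(v)$ determines both $\chi_i(v)$ and the fiber of $v$.

\begin{theorem}\label{thm:sep}
Let $\kappa\ge\kappa_0$, $L=\kappa^{10^8}$ and $D=L^8$. Take any coherent configuration on $n$ nodes and a $p$-random $x$ with $p\in[1/\kappa,1-1/\kappa]$. With probability $1-O(n^5e^{-\kappa})$, every pair with $\chi_3(u)=\chi_3(v)$ satisfies $\bar d(\bar u,\bar v)\le D$ in the $L$-compression.
\end{theorem}

The bound $D$ depends only on $\kappa$. When the graph has no near-twins, message passing therefore needs no further help.

\begin{corollary}\label{cor:prim}
There is $\delta>0$ with the following property. Let $\tA$ be a connected strongly regular graph with connected complement, or any graph whose coherent configuration is primitive with at least three colors. For $p\in[n^{-\delta},1-n^{-\delta}]$, the coloring $\chi_3$ is injective with probability $1-O(\exp(-n^{\delta}))$.
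\end{corollary}

\subsection{Discussion}

\noindent\textbf{The algorithm.} A large port is almost always distinguished within its family by its number of marks, so each family can be canonized on its own. By Theorem~\ref{thm:sep}, the compressed graph then splits into small independent parts and a core with color classes of size $\kappa^{O(1)}$. The core may contain most of the nodes, but Fact~\ref{fact:babai} is applied to only $\kappa^{O(1)}$ points at a time.

\medskip\noindent\textbf{Scope.} The output is correct on every input, and randomness affects only the running time. We have not optimized the exponents, and the algorithm is not practical. The theorem makes no polynomial-time claim for a single link in a graph without random labels. That task is as hard as graph isomorphism.

\section{Probes: naming nodes with their own labels}

We now give the two lemmas behind Theorem~\ref{thm:sep}. Let $R$ be a color from the fiber of $u$ and $v$ to a fiber $Y$. Put $y=1_{R(u)}-1_{R(v)}$ and let $W$ be its support. For $B\in\cC$ with rows indexed by $Y$, the number $\ell_w=(Bx)_w$ is a function of $\chi_1(w)$. We think of it as the name of $w$. If $\chi_2(u)=\chi_2(v)$, then
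\begin{equation}\label{eq:tie}
\sum_{w\in W}y_w\,\psi(x_w,\ell_w)=0\qquad\text{for every function }\psi .
\end{equation}
We want a $B$ for which this is unlikely. Fix $\gamma=10^{-6}$ and let $s\ge\kappa_0$ be an integer.

\begin{definition}
Let $W$ be a subset of a fiber $Y$ with $|W|\ge s^{700}$. An \textbf{$s$-probe} for $W$ is a $Y\times V$ matrix $B$ from $\cC$, with zero diagonal, of one of two types.
\begin{enumerate}
\item[(I)] The rows of $B$ have norm $1$, its entries have modulus at most $s^{-4800}$, and $\|B\|\le\Lambda:=s^{301}$. The block $B_{YY}$ is symmetric or antisymmetric.
\item[(II)] $B=\Lambda P-\Lambda^{-1}I$ on $Y\times Y$ and $B=0$ elsewhere, where $P\in\cC_Y$ is a projection with diagonal $\Lambda^{-2}\le s^{-600}$. The eigenvalues of $\Lambda^2P_{WW}$ that are at most $s^{-13}|W|$ sum to at least $3\gamma|W|$.
\end{enumerate}
\end{definition}

In a Paley graph, the normalized $\pm1$ adjacency matrix has type I. In the rook's graph, the projection onto sums of row and column functions gives a probe of type II.

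\begin{lemma}\label{lem:anti}
Let $B$ be an $s$-probe for $W$, let $y\in\{\pm1\}^W$, and let $x$ be $p$-random with $p\in[1/s,1-1/s]$. Then \eqref{eq:tie} holds with probability $O(n^3e^{-s})$.
\end{lemma}

The proof tests \eqref{eq:tie} against two families of trigonometric functions. Flipping a bit has a direct effect on these tests, and an indirect effect through the names of other nodes. The two effects could cancel in the first family. The symmetry of $B$ then forces a large gradient in the second.

\begin{lemma}\label{lem:dichotomy}
Let $W$ be a subset of a fiber $Y$ with $|W|\ge s^{700}$, and suppose $W$ has no $s$-probe. Then some union of colors is an equivalence relation on $Y$ whose classes have size at least $s^{-14}|W|$ and diameter at most $s^{10^4}$.
\end{lemma}

\section{Related work}

Message passing GNNs are bounded by 1-WL~\cite{GIN,Morris}, and no fixed level of the WL hierarchy is complete~\cite{CFI}. Distance Encoding separates almost all node sets of random regular graphs~\cite{DE}. Random node features make GNNs more expressive~\cite{Sato,Abboud}, but those analyses rely on features that act as local or global identifiers. With one biased bit, nearly all nodes have the same feature.

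Babai, Erd\H{o}s and Selkow~\cite{BES} canonized almost all graphs in polynomial time. This is now known for $G(n,p)$ at every density~\cite{AKM}, and Isaev et al.~\cite{Isaev} proved that color refinement separates all nodes of a random regular graph of large degree from any nontrivial initial coloring. The closest result to ours is the smoothed analysis of Anastos, Kwan and Moore~\cite{AKM}. They canonize any graph with high probability after each pair is flipped with probability between $100/n$ and $1/2$. The two noise models are different. Theirs changes $\Omega(n)$ edges, has entropy $\Omega(n\log n)$, and adds a random expanding subgraph on which their proof relies. Ours changes no edge and can have entropy $o(n)$. In the worst case, recent preprints improve Babai's bound for isomorphism testing to $n^{O(\log n)}$~\cite{HJ} and $n^{o(\log n)}$~\cite{Sub}. These bounds are not polynomial, and we do not use them.

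Several of our tools have earlier sources. Distinguishing numbers are due to Babai~\cite{B81}, who used them with distinct labels on the chosen nodes. Lemma~\ref{lem:red} is in the spirit of Deza's theorem on equidistant codes~\cite{Deza}. Kane~\cite{Kane} derived joint anticoncentration from nondegenerate gradients for Gaussian polynomials. The treatment of small color classes goes back to~\cite{B79,FHL,BL}, and we combine cosets of orderings as in~\cite{SW}. Splitting a refined graph into independent parts is also used in~\cite{AKM}.

\section{Conclusions}

The labeling trick reduces the representation of node sets to a problem as hard as graph isomorphism. We showed that on every graph this difficulty is confined to a vanishing fraction of the node sets, and that one sparse random feature removes it for all of them. It remains open whether the same holds when the labels are a random perturbation of an arbitrary hidden labeling. Our proof of Lemma~\ref{lem:anti} uses that all bits have the same mean.

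\appendix

\section{Proofs of Propositions~\ref{prop:wl} and~\ref{prop:barrier}}

\begin{proof}[Proof of Proposition~\ref{prop:wl}]
By~\cite{CFI}, there are connected non-isomorphic graphs $G,G'$ that $k$-WL does not distinguish. Let $\tA$ consist of many disjoint copies of $G$. With probability tending to $1$, some copy has only zero labels. Replacing it by an all-zero copy of $G'$ gives a non-isomorphic labeled graph that $k$-WL does not distinguish from $(\tA,x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Given a graph $G$ on $m\ge2$ nodes, pad it to $n=\lceil m^{1/\delta}\rceil$ nodes with isolated nodes that carry a special feature. Let $k$ be a most likely number of ones on the padding. With probability $\Omega(1/n)$, an $n^{-\delta}$-random $x$ vanishes on $G$ and has exactly $k$ ones. Sample $x$ uniformly from this event. The expected running time remains polynomial. The isomorphism type of the input depends only on that of $G$, and determines it. Comparing two outputs gives a zero-error isomorphism test.
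\end{proof}

\section{Proof of Lemma~\ref{lem:red}}

\begin{proof}
(a) Suppose $d(w,z)\le4L$. The ball of radius $L$ around $w$ has more than $4L$ nodes, so it contains some $t$ with $c(z,t)=c(w,t)$. Then $d(z,t)\le L$, and so $d(w,z)\le2L$. Hence $d\le2L$ is an equivalence relation. It is a union of colors, so the number of $z\in Q$ with $c(t,z)=c(t,w)$ depends only on $c(t,w)$.

(b) Clearly $w\in X(w)$. Each $t\in X(w)$ distinguishes $w$ from at least half of $Q$. So $|X(w)|/2$ is at most the average of $d(w,z)$ over $z\in Q$.

(c) The second claim follows from $|Q|\ge L^5$. For the first, let $t\in X(w)$, and let $M$ be the zero-one matrix of the color $c(w,t)$. By (a) and (b), its row sums are $\val(w,t)\le4L$. Each column has either $0$ or $j$ ones in $Q$, for a fixed $j\le|Q|/2$.

We first bound $j$. Since $MM^\top\in\cC$, two of its rows indexed by $Q$ differ in at most $2L$ entries, by at most $4L$ each. The symmetric matrix $(MM^\top)_{QQ}$ has constant row sums, so its average row is constant. Subtracting that constant from every entry leaves a symmetric matrix with absolute row sums at most $8L^2$. Thus $f^\top MM^\top f\le8L^2\|f\|^2$ for all $f\in\mathbb R^Q$ with sum zero. Take for $f$ the column of $t$ on $Q$, minus its mean. This column alone gives $f^\top MM^\top f\ge\|f\|^4$. Hence $j(1-j/|Q|)=\|f\|^2\le8L^2$, and $j\le16L^2$.

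Now let $c(w',t)=c(w,t)$. Every $z\in Q$ with $c(w',z)=c(w',w)$ has a common $M$-neighbor with $w'$. There are at most $4Lj\le64L^3\le|Q|/2$ such $z$. So $w'\in X(w)$, which gives $\val(t,w)\le4L$.

(d) Let $t\in X(w)\cap X(w')$ and $t'\in X(w')$. By (c),
\[
\val(t',w)\le\val(t',w')\val(w',t)\val(t,w)\le64L^3,
\]
so $t'\in X(w)$. By symmetry the two sets are equal. If $w$ is closed, every $t\in X(w)$ has $X(t)=X(w)$ and is closed.

(e) Let $w,z$ lie in one port, and let $X(w)$ meet a port $Q'$. Whether a node $t$ lies in a port that meets $X(w)$ depends only on $c(w,t)$. If $X(z)$ missed $Q'$, all of $Q'$ would distinguish $w$ from $z$. This contradicts $d(w,z)\le2L$.

(f) Suppose $t$ is not closed. Then $t$ lies in no piece, so it has a single color toward each contracted port, and $\bar c(\bar t,\bar z)$ is a single color. The same holds if $z$ is not closed. Otherwise, let $(t,z)$ and $(t',z')$ join the same two ports, with neither pair inside a piece. Choose $t''$ in the port of $t$ and outside $X(z)\cup X(z')$. Using majority colors three times,
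\[
c(t,z)=c(t'',z)=c(t'',z')=c(t',z').
\]
So $c(t,z)$ is the only color in the set $\bar c(\bar t,\bar z)$ that does not occur inside pieces.
\end{proof}

\section{Proof of Lemma~\ref{lem:anti}}

Throughout this appendix, $B$ is an $s$-probe for $W$ with rows $b_w$, and $x$ is $p$-random with $p\in[1/s,1-1/s]$. Put
\[
\ell=Bx,\qquad \xi_w=x_w-p,\qquad k=4s^2,\qquad \theta_j=js^2\quad(1\le j\le k).
\]
Let $\eta=s^{-400}$ for type I and $\eta=s^{-25}$ for type II, and let $\tau=\eta^{12}$. In both cases $\|B\|\le\Lambda$ and all entries have modulus at most $\tau$. All rows, and all columns indexed by $Y$, have norm at most $1$.

\subsection{Moment estimates}

\begin{lemma}\label{lem:centered}
Let $\mu\in\mathbb R^Y$ and $0\le\theta\le4s^4$. With probability at least $1-e^{-s}$,
\[
\Big|\sum_w\mu_w\xi_we^{i\theta\ell_w}\Big|\le s^6\|\mu\|.
\]
\end{lemma}

\begin{proof}
Expand the $2s$-th absolute moment over tuples $(w_1,\dots,w_{2s})$. Each expectation factors over the coordinates of $x$, into factors of modulus at most $1$. If $w_j$ occurs only once, its factor is $\E\,\xi_{w_j}e^{i\phi x_{w_j}}$ with $\phi=\theta\sum_{j'\ne j}\pm B_{w_{j'}w_j}$. Here we used that the diagonal of $B$ is zero. This factor has modulus $p(1-p)|e^{i\phi}-1|\le|\phi|$. So the moment is at most
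\[
\sum_{f}\ \sum_{w_1,\dots,w_{2s}}\ \prod_jM(w_j,w_{f(j)}),\qquad M(w,w')=|\mu_w|\big(1_{w=w'}+\theta|B_{w'w}|\big),
\]
where $f$ ranges over the maps of $\{1,\dots,2s\}$ to itself without fixed points.

The column sums of $M$ and the norm $\|M\|_F$ are at most $(1+\theta)\|\mu\|$. For fixed $f$, repeatedly sum out an index that is not the image of a remaining index. Each step costs a column sum. What remains is a union of cycles, and a cycle of length $r\ge2$ contributes $\tr M^r\le\|M\|_F^r$. Thus the moment is at most $(2s(1+\theta)\|\mu\|)^{2s}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:equi}
Let $\mu\in\mathbb R^Y$ satisfy $\sum_w|\mu_w|\le1$, and let $s^2\le\theta\le4s^4$. Let $\Pi$ be a projection of $\mathbb R^V$ such that $\|\Pi b_w\|^2\ge\gamma$ whenever $\mu_w\neq0$, and $\|\sum_w|\mu_w|(\Pi b_w)(\Pi b_w)^\top\|\le\beta$. With probability at least $1-e^{-s}$,
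\[
\Big|\sum_w\mu_we^{i\theta\ell_w}\Big|\le s^3\sqrt\beta+e^{-s}.
\]
\end{lemma}

\begin{proof}
Call $w,z$ \emph{linked} if $|\langle\Pi b_w,\Pi b_z\rangle|\ge\gamma/(4s)$. The nodes linked to a given node have total $|\mu|$-weight at most $\beta'=16s^2\beta/\gamma^2$. Expand the $2s$-th absolute moment. A tuple contributes its weight times $\E e^{i\theta\langle v,x\rangle}$, where $v=\sum_j\pm b_{w_j}$.

Suppose some entry $w_j$ is linked to no other entry. Then $|\langle v,\Pi b_{w_j}\rangle|\ge\gamma/2$, so $\|v\|\ge\gamma/2$. The coordinates of $\theta v$ lie in $[-\pi,\pi]$, and on that interval $|1-p+pe^{i\phi}|\le e^{-\phi^2/(10s)}$. So the expectation has modulus at most $e^{-\gamma^2s^3/40}$.

For every other tuple, the links among its $2s$ entries contain a forest with $s$ edges. There are at most $(2s)^{2s}$ forests, and each accounts for weight at most $\beta'^{\,s}$. The moment is therefore at most $(2s\sqrt{\beta'})^{2s}+e^{-\gamma^2s^3/40}$. Apply Markov's inequality.
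\end{proof}

\begin{lemma}\label{lem:gram}
With probability at least $1-ne^{-s}$, the $W\times k$ matrix with entries $e^{i\theta_j\ell_w}/\sqrt{|W|}$ has least singular value at least $\sqrt{\gamma/2}$.
\end{lemma}

\begin{proof}
We find $W'\subseteq W$ with $|W'|\ge\gamma|W|$ such that Lemma~\ref{lem:equi} applies to the uniform distribution on $W'$ with $\beta=s^{-12}$. For type I, take $W'=W$ and $\Pi=I$.

For type II, the rows $v_w$ of $\Lambda P$ are unit vectors. Let $\Pi$ project onto the eigenspaces of $\sum_{w\in W}v_wv_w^\top$ with eigenvalue at most $s^{-13}|W|$. Then $\sum_{w\in W}\|\Pi v_w\|^2\ge3\gamma|W|$, so the set $W'=\{w\in W:\|\Pi v_w\|^2\ge2\gamma\}$ has at least $\gamma|W|$ elements. Since $\|B-\Lambda P\|\le\tau$, both hypotheses hold for the rows $b_w$.

Apply Lemma~\ref{lem:equi} to the fewer than $k\le n$ positive differences $\theta_j-\theta_{j'}$. The Gram matrix of the functions $e^{i\theta_j\ell_w}$, averaged over $w\in W'$, then has unit diagonal and off-diagonal entries $O(s^{-3})$. So it is at least $I/2$. The remaining rows add a positive semidefinite matrix.
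\end{proof}

\subsection{The gradient has large rank}

We now prove Lemma~\ref{lem:anti}. Under \eqref{eq:tie}, the following functions of $x$ vanish for all $j\le k$:
\[
F_j=\sum_{w\in W}y_w\xi_we^{i\theta_j\ell_w},\qquad H_j=\frac1{i\theta_j\Lambda}\sum_{w\in W}y_we^{i\theta_j\ell_w}.
\]
Call $x$ \emph{typical} if the conclusion of Lemma~\ref{lem:gram} holds and, for all $t,t'\in Y$ and $j\le k$,
\begin{align}
\Big|\sum_{w\in W}B_{wt}y_w\xi_we^{i\theta_j\ell_w}\Big|^2&\le s^{12}\sum_{w\in W}B_{wt}^2,\label{eq:t1}\\
\Big|\sum_{w\in W}B_{wt}B_{wt'}y_w\xi_we^{i\theta_j\ell_w}\Big|&\le s^6\tau,\label{eq:t2}\\
\frac1\Lambda\Big|\sum_{w\in W}B_{wt}B_{wt'}y_we^{i\theta_j\ell_w}\Big|&\le s^6\tau.\label{eq:t3}
\end{align}
Lemma~\ref{lem:centered} gives \eqref{eq:t1} and \eqref{eq:t2}. For type II, \eqref{eq:t3} always holds, because the sum has modulus at most $1$ and $\Lambda^{-1}\le\tau$. For type I, it follows from Lemma~\ref{lem:equi} with $\Pi=I$ and $\beta=\tau^2\Lambda^2$. So $x$ is typical with probability $1-O(n^3e^{-s})$.

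Fix a typical $x$. Define $W\times k$ matrices by $U_{wj}=y_we^{i\theta_j\ell_w}/\sqrt{|W|}$ and $Z_{wj}=\xi_wU_{wj}$. Put $K=B_{WW}^\top$ and $\Theta=\mathrm{diag}(\theta_j)$. Regard $F$ and $H$ as smooth functions of real variables. Their derivatives in the coordinates of $W$, divided by $\sqrt{|W|}$, form the matrices
\[
J_F=U+iKZ\Theta,\qquad J_H=KU/\Lambda .
\]
We have $\|U\|_F,\|Z\|_F\le2s$. Summing \eqref{eq:t1} over $t$ and $j$ gives
\begin{equation}\label{eq:BZ}
\|B_{WY}^\top Z\|_F\le2s^7.
\end{equation}
Hence $\|J_F\|_F$ and $\|J_H\|_F$ are $O(s^{11})$.

\medskip\noindent\textbf{Claim.} \emph{One of the matrices $N_1=U^*J_F$, $N_2=U^*J_H$ and $N_3=Z^*J_H$ has at least $s^2$ singular values larger than $\eta$.}

\medskip
Suppose not. Since $k>3s^2$, some unit vector $z\in\mathbb C^k$ has $\|N_1z\|,\|N_2z\|,\|N_3z\|\le\eta$. Put $f=Uz$ and $g=iZ\Theta z$. Then $z^*N_1z=\|f\|^2+f^*Kg$. Lemma~\ref{lem:gram} gives $\|f\|^2\ge\gamma/2$, so
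\begin{equation}\label{eq:cancel}
|f^*Kg|\ge\gamma/2-\eta .
\end{equation}
For type I we have $K^\top=\pm K$, and therefore
\[
|f^*Kg|=|g^*Kf|=\Lambda\,|(\Theta z)^*N_3z|\le4s^4\Lambda\eta=4s^{-95}.
\]
This contradicts \eqref{eq:cancel}. For type II, extend $f$ and $g$ by zero to $Y$. Since $z^*N_2z=\|Pf\|^2-\Lambda^{-2}\|f\|^2$, we have $\|Pf\|^2\le2\eta$. By \eqref{eq:BZ}, $\|\Lambda Pg\|=O(s^{11})$. Hence
\[
|f^*Kg|\le\|Pf\|\,\|\Lambda Pg\|+\Lambda^{-1}\|f\|\,\|g\|=O(s^{-3/2}),
\]
which again contradicts \eqref{eq:cancel}. This proves the claim.

\subsection{Restricting to a small subcube}

Let $T$ be a list of $q=\eta^{-3}$ independent uniform nodes of $W$, independent of $x$. Call $(x,T)$ \emph{good} if $x$ is typical and the following holds for $\Phi=F$ or for $\Phi=H$. There are nodes $t_1,\dots,t_{s^2}$ in $T$ such that each $\partial_{t_r}\Phi(x)\in\mathbb C^k$ is at distance at least $q^{-1/2}$ from the span of the earlier ones.

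\medskip\noindent\textbf{Step 1: for typical $x$, the pair $(x,T)$ is good with probability at least $1/2$.}
The matrix $N$ in the claim is the average over $t\in W$ of $\alpha_t^*\,\partial_t\Phi(x)$. Here $\partial_t\Phi(x)$ is viewed as a row, and $\alpha_t$ is a row with entries of modulus at most $1$. These terms have mean squared Frobenius norm $O(s^{24})$. By Chebyshev's inequality, their average over $T$ is within $\eta/2$ of $N$, except with probability $O(s^{24}/(q\eta^2))\le1/2$.

In that case the average over $T$ has $s^2$ singular values at least $\eta/2$. The matrix with rows $\alpha_t$, $t\in T$, has norm at most $2s\sqrt q$. So the matrix with rows $\partial_t\Phi(x)$, $t\in T$, has $s^2$ singular values at least $\eta\sqrt q/(4s)\ge1$. Its $q$ rows therefore cannot all be closer than $q^{-1/2}$ to a subspace of dimension less than $s^2$. Choose $t_1,\dots,t_{s^2}$ greedily.

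\medskip\noindent\textbf{Step 2: linearization.}
Fix $T$ and the labels outside $T$. Suppose the resulting subcube contains a point $x^*$ with $(x^*,T)$ good. Let $x^*+\sigma$ be any point of the subcube, and put $h=B\sigma$. Then $|h_w|\le q\tau$ and $\|h\|\le q$, so $\sum_w|h_w|^3\le q^3\tau$. With $\xi$ and $\ell$ evaluated at $x^*$,
\[
F_j(x^*+\sigma)=\sum_{w\in W}y_w(\xi_w+\sigma_w)e^{i\theta_j\ell_w}e^{i\theta_jh_w}.
\]
In the terms with $\sigma_w$, replace $e^{i\theta_jh_w}$ by $1$. This costs at most $\theta_jq^2\tau$. In the terms with $\xi_w$, expand it to second order. The quadratic term is at most $\theta_j^2q^2s^6\tau$ by \eqref{eq:t2}, and the remainder is at most $\theta_j^3q^3\tau$. The same expansion applies to $H_j$, using \eqref{eq:t3}. Thus
\[
\Big\|\Phi(x^*+\sigma)-\Phi(x^*)-\sum_t\sigma_t\,\partial_t\Phi(x^*)\Big\|=O(s^{15}q^3\tau)=O(s^{15}\eta^3)<\tfrac12q^{-1/2}.
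\]

\medskip\noindent\textbf{Step 3: counting zeros.}
A nontrivial combination of the vectors $\partial_{t_r}\Phi(x^*)$ with coefficients in $\{0,\pm1\}$ has norm at least $q^{-1/2}$, as its last nonzero coefficient shows. By Step 2, two zeros of $\Phi$ in the subcube that agree outside $\{t_1,\dots,t_{s^2}\}$ must be equal. So \eqref{eq:tie} has conditional probability at most $(1-1/s)^{s^2}\le e^{-s}$ in this subcube.

Averaging over $T$ and the subcubes, the probability that \eqref{eq:tie} holds and $(x,T)$ is good is at most $e^{-s}$. By Step 1, the probability that \eqref{eq:tie} holds and $x$ is typical is at most $2e^{-s}$. This proves Lemma~\ref{lem:anti}. \qed

\section{Proof of Lemma~\ref{lem:dichotomy}}

\begin{proof}
Call a projection in $\cC_Y$ \emph{thin} if its diagonal is at most $s^{-600}$. The projection onto the constants is thin. The \emph{normalization} of a nonzero projection is its multiple with unit diagonal.

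\medskip\noindent\textbf{Step 1: the largest thin projection.}
Let $g$ be the normalization of a nonzero thin projection. Since there is no probe of type II, splitting the spectrum of $g_{WW}$ at $s^{-13}|W|$ gives
\begin{equation}\label{eq:split}
g_{WW}=g'+g'',\qquad g',g''\succeq0,\qquad \operatorname{rank}g'\le s^{13},\qquad\tr g''<3\gamma|W|.
\end{equation}
In particular $\|g\|>s^{-13}|W|$, so the diagonal of the projection is less than $s^{13}/|W|\le s^{-687}$. It follows that the projection onto the sum of two thin ranges is thin. Hence there is a thin projection $P$ whose range contains all thin ranges. Write its diagonal as $1/m$, so that $m>s^{-13}|W|$.

For $M\in\cC_Y$, the projection onto the range of $MP$ is thin, so $MP=PMP$. Applying this also to $M^\top$ shows that $P$ commutes with $\cC_Y$. Next, let $G\in\cC_Y$ be nonzero and positive semidefinite with $PG=0$. Its top spectral projection is not thin, so
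\begin{equation}\label{eq:low}
\|G\|\le s^{600}\,\tr G/|Y| .
\end{equation}

\medskip\noindent\textbf{Step 2: entrywise products.}
We claim that for normalizations $g_1,g_2$ of nonzero thin projections,
\begin{equation}\label{eq:prod}
\tr\big(P(g_1\circ g_2)\big)\ge(1-7\gamma)|Y|.
\end{equation}
Let $G=(I-P)(g_1\circ g_2)$, with diagonal $\zeta$. Since $P$ commutes with $g_1\circ g_2$, we have $0\preceq G\preceq g_1\circ g_2$. So $\zeta\le1$, and $\|G\|\le s^{600}$ by \eqref{eq:low}.

By \eqref{eq:split}, the matrix $(g_1\circ g_2)_{WW}$ is the sum of $g_1'\circ g_2'$, of rank at most $s^{26}$, and a positive semidefinite matrix of trace at most $6\gamma|W|$. Taking traces on the kernel of $g_1'\circ g_2'$ gives $\zeta|W|-s^{626}\le6\gamma|W|$. Hence $\zeta\le7\gamma$, which is \eqref{eq:prod}.

\medskip\noindent\textbf{Step 3: an equivalence relation.}
Let $g=mP$. It is the Gram matrix of unit vectors $v_t$, $t\in Y$, and $\sum_zg_{tz}^2=m$. By \eqref{eq:prod} with $g_1=g_2=g$, we have $\sum_zg_{tz}^3\ge(1-7\gamma)m$. Thus $\sum_zg_{tz}^2(1-g_{tz})\le7\gamma m$.

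Let $C(t)=\{z:\|v_z-v_t\|\le0.1\}$, which is the set where $g_{tz}\ge0.995$. Then
\[
\sum_{z\notin C(t)}g_{tz}^2\le0.01m,\qquad|C(t)|\ge0.99m .
\]
If $\|v_t-v_r\|\le0.4$, then $g_{tz}\ge0.875$ for all $z\in C(r)$. So $C(r)$ meets $C(t)$, and $\|v_t-v_r\|\le0.2$. Therefore the condition $\|v_t-v_r\|\le0.2$ defines an equivalence relation, and it is a union of colors. Its classes have a common size $h$, and $0.99m\le h\le m/0.98^2\le1.05m$. In particular $h\ge s^{-14}|W|$.

Let $P_0$ be the projection that averages over these classes. It is thin, so $P-P_0$ is a thin projection. Suppose $P\ne P_0$. Let $G$ be the entrywise product of the normalizations of $P_0$ and $P-P_0$. It is block diagonal with blocks of size $h$, so $\|G\|\le h$. Also $P_0G=0$, since $P-P_0$ annihilates the indicator of each class. Then
\[
\tr(PG)\le h\operatorname{rank}(P-P_0)=(h/m-1)|Y|\le0.05|Y|,
\]
which contradicts \eqref{eq:prod}. So $P=P_0$.

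\medskip\noindent\textbf{Step 4: the diameter.}
Give each color a sign, and let $M$ be the resulting $Y\times V$ matrix. The matrix $B_0=(I-P)M$ has entries of modulus at most $2$, and its rows have a common norm $\rho$. By \eqref{eq:low} applied to $B_0B_0^\top$, we have $\|B_0\|\le s^{300}\rho$.

Remove the diagonal of $B_0$. Split the rest into the symmetric part on $Y\times Y$, the antisymmetric part on $Y\times Y$, and the columns outside $Y$. Each part lies in $\cC$, has entries of modulus at most $2$, and has norm at most $\|B_0\|+2$. One of them has row norm at least $(\rho-2)/3$. If $\rho\ge s^{4801}$, rescaling that part gives a probe of type I. So $\rho<s^{4801}$ for every choice of signs.

Let $w,z$ be in one class. Their rows in $M$ have the same difference as their rows in $B_0$, so that difference has squared norm less than $4s^{9602}$. For independent uniform signs, the squared norm has mean $2d(w,z)$. Hence $d(w,z)\le s^{10^4}$.
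\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
Fix $u,v$ in one fiber with $\bar d(\bar u,\bar v)>D$. It suffices to show that $\chi_3(u)=\chi_3(v)$ has probability $O(n^3e^{-\kappa})$. Put $L_1=\kappa^{10^4}$, so that $L=L_1^{10^4}$. Call a color $R$ \emph{active} if $y_R=1_{R(u)}-1_{R(v)}$ is nonzero.

\medskip\noindent\textbf{Step 1: many active colors.}
The vectors $y_R$ are the rows of the incidence matrix of a directed multigraph on the active colors. It has one arc for each node that distinguishes $u$ from $v$. It has no loops or isolated vertices, so the rank is at least half the number of active colors. A tie forces $\langle y_R,x\rangle=0$ for all $R$. If at least $2\kappa^2$ colors are active, this has probability at most $(1-1/\kappa)^{\kappa^2}\le e^{-\kappa}$. So assume that fewer are active.

\medskip\noindent\textbf{Step 2: one large difference.}
If $\bar t$ distinguishes $\bar u$ from $\bar v$, then every node of $\bar t$ distinguishes $u$ from $v$. At least a $1/(2\kappa^2)$ fraction of these nodes lie in $R(u)\setminus R(v)$ for a single $R$. By the pigeonhole principle, some $y=y_R$ has support $W$ with
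\[
|W|\ge Dh/(4\kappa^4).
\]
Here $W$ lies in a fiber $Y$, and $h$ is the port size if $Y$ is closed and $1$ otherwise.

If $W$ has a $\kappa$-probe, Lemma~\ref{lem:anti} finishes the proof. Otherwise Lemma~\ref{lem:dichotomy} partitions $Y$ into classes of size at least $L^7h$ and diameter at most $L_1$. So $Y$ is $L$-redundant. Two nodes in different classes are distinguished by every node of either class, so the classes are exactly the ports. Their size exceeds $h$, so $Y$ is not closed.

\medskip\noindent\textbf{Step 3: borrowing names from another fiber.}
Since $Y$ is not closed, there is a color $S$ from $Y$ to a non-redundant fiber $Y'$ with $S(w)\subseteq X(w)$ for all $w\in Y$. By Lemma~\ref{lem:red}(b), $|X(w)|\le2L_1$. By Lemma~\ref{lem:red}(d), each node belongs to $X(w)$ for at most $2L_1$ nodes $w\in Y$.

Choose $w\in W$ with $u,v\notin X(w)$, and let $Q$ be its port. Then $c(u,w)$ and $c(v,w)$ are majority colors on $Q$, so all but $4L_1$ nodes of $Q$ lie in $W$. Let $W'\subseteq Y'$ be the union of $S(z)$ over $z\in Q\cap W$. Then $|W'|\ge L^6$. If $W'$ had no $L_1$-probe, Lemma~\ref{lem:dichotomy} would make $Y'$ redundant. So it has an $L_1$-probe $B$.

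Let $x'$ be obtained from $x$ by averaging over each port of $Y$, and put $\ell'=Bx'$. The averaging matrix lies in $\cC$, so $\ell'_t$ is a function of $\chi_1(t)$. Each row of $B$ is constant on each port of $Y$, apart from at most $2L_1$ entries in total. Its entries have modulus at most $L_1^{-300}$, so
\[
|\ell'_t-(Bx)_t|\le4L_1^{-299}.
\]
Apply Lemma~\ref{lem:gram} to $W'$ with $s=L_1$. Replacing $Bx$ by $\ell'$ changes the matrix in that lemma by $O(L_1^{-294})$ in norm. So, except with probability $ne^{-L_1}$, the new matrix has rank $4L_1^2$, and $\ell'$ takes at least $4L_1^2$ values on $W'$. In that case the set-valued name
\[
\nu(z)=\{\ell'_t:t\in S(z)\},\qquad z\in Y,
\]
takes at least $2L_1\ge\kappa^2$ values on $Q\cap W$.

The name $\nu(z)$ is a function of $\chi_2(z)$. So a tie forces $\sum_{z:\,\nu(z)=\nu_0}y_zx_z=0$ for every value $\nu_0$. Fix the labels outside $Q$ and a candidate value for $\sum_{z\in Q}x_z$. These data determine $\nu$. If $\nu$ takes at least $\kappa^2$ values on $Q\cap W$, the equations form a system of rank at least $\kappa^2$ in the independent labels of $Q$. It holds with probability at most $e^{-\kappa}$. A union bound over the at most $n+1$ candidate sums completes the proof.
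\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use the standard way of canonizing with respect to a group with small orbits~\cite{BL}.

\begin{lemma}\label{lem:tower}
Let $\Gamma\le\mathrm{Sym}(m)$ have orbits of size at most $h$. Given a coloring of $\{1,\dots,m\}^2$, a canonical representative of its $\Gamma$-orbit, and an element carrying the coloring to it, can be found in time $\exp(O(\log^ah))$ times a polynomial in the input length.
\end{lemma}

\begin{proof}
Go through the pairs $(O,O')$ of orbits of the original group in a fixed order. Apply Fact~\ref{fact:babai} to the action of the current group on $O\times O'$, which has degree at most $h^2$. Lift the resulting element and stabilizer to the current group, which takes polynomial time~\cite{FHL}. Apply the lifted element to the coloring, and replace the current group by the preimage of the stabilizer.

By induction, two inputs in one $\Gamma$-orbit always have the same current group and lie in one orbit of it. At the end this group fixes the coloring, so the two results are equal.
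\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ and $D$ be as in Theorem~\ref{thm:sep}.

\medskip\noindent\textbf{Step 1: refine.}
Compute $c$, its $L$-compression $(\bar V,\bar c)$, and $\chi_3$. Color each element of $\bar V$ by the multiset of $\chi_3$-colors of its nodes. Refine by message passing along $\bar c$ until the coloring is stable, and call the result $\bar\chi$. Colors are renamed in sorted order after each round. Test the condition
\begin{equation}\label{eq:good}
\bar\chi(\bar u)=\bar\chi(\bar v)\ \Longrightarrow\ \bar d(\bar u,\bar v)\le D .
\end{equation}
If it fails, apply Fact~\ref{fact:babai} to the whole input and stop. The test is invariant under isomorphism. From now on, assume \eqref{eq:good}.

\medskip\noindent\textbf{Step 2: split the compression into units.}
Apply Lemma~\ref{lem:red} to $\bar c$ with $D$ in place of $L$, and call the resulting ports and pieces \emph{outer}. The \emph{core} is the set of elements of $\bar V$ in no outer piece. The \emph{units} are the core and the outer pieces. They have three properties.

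\begin{enumerate}
\item[(i)] \emph{Every color class in the core has at most $4D^6$ elements.} In a fiber that is not $D$-redundant, \eqref{eq:good} bounds the classes by $D^5$. Any other core element has an exceptional element in such a fiber. By stability, all elements of its class have exceptional elements in one class of that fiber, joined to them by one color. By Lemma~\ref{lem:red}(c), each of the latter serves at most $4D$ of them.

\item[(ii)] \emph{For elements of different units, $\bar c$ is a function of their two $\bar\chi$-colors.} By \eqref{eq:good}, each color class outside the core lies in one outer port. For two outer pieces the claim now follows from Lemma~\ref{lem:red}(f). A core element has a single $\bar c$-color toward each class outside the core. By stability, this color is the same throughout its own class.

\item[(iii)] \emph{Each family of the $L$-compression lies in one unit.} Belonging to a common family is a union of $\bar c$-colors of valency at most $4L$. Now apply Lemma~\ref{lem:red}(c) to $\bar c$.
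\end{enumerate}

\noindent\textbf{Step 3: encode the families.}
Take a family of the $L$-compression, with $r\le4L$ ports. Enumerate the orderings of its ports in which the numbers of ones of $x$ are nondecreasing. For each ordering, canonize every piece of the family by Fact~\ref{fact:babai}. The pair colors are $c$, and the node colors record $x$, $\lambda$ and the position of the port. Sort the resulting forms into a list.

The least such list is the \emph{code} of the family. Call the orderings that attain it \emph{admissible}. The code determines the number of ones in each port. So the admissible orderings form a coset of the subgroup of $\mathrm{Sym}(r)$ that preserves the code when the port positions are permuted. This subgroup depends only on the code. We regard each non-closed node $v$ as a separate kind of family, with one element and code $(x_v,\lambda_v)$.

\medskip\noindent\textbf{Step 4: order the units.}
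Give each family the \emph{key} consisting of its code and its multiset of $\bar\chi$-colors. For a unit, consider the orderings that list its families consecutively by nondecreasing key, each in an admissible order. They form a coset of a product of wreath products, which is determined by the sequence of keys. By (i) and Lemma~\ref{lem:red}(b), the orbits of this group have size at most $16LD^6$. Use Lemma~\ref{lem:tower} to choose an ordering in the coset that makes $(\bar c,\bar\chi)$ canonical on the unit.

List the core first. Then list the outer pieces, sorted by their key sequences and canonical colorings. This orders $\bar V$. Finally, expand each family by listing its pieces in the order of its code, each in canonical order. Output the input under this ordering of $V$.

\medskip\noindent\textbf{Correctness.}
Identify two isomorphic inputs and compare the two runs. Their orderings of $\bar V$ differ by a permutation that maps units to units. It preserves $\bar\chi$, families, codes, admissible orderings, and $\bar c$ inside each unit. By (ii), it preserves $\bar c$ everywhere.

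The two orderings of $V$ differ by a permutation that induces this one on $\bar V$. It maps pieces to pieces, and it preserves $x$, $\lambda$ and the colors inside each piece. By Lemma~\ref{lem:red}(f), it preserves $c$ everywhere. So it is an automorphism of $(\tA,x,\lambda)$, and the two outputs agree.

\medskip\noindent\textbf{Running time.}
The outcome of the test \eqref{eq:good} and the number of orderings in Step 3 do not depend on $\lambda$. By Theorem~\ref{thm:sep}, the fallback in Step 1 contributes at most $n^{O(1)}e^{-\kappa}\exp(O(\log^an))$ to the expectation. This is polynomially bounded because $\kappa\ge\log^{a+1}n$.

The number of orderings enumerated for a family equals the number of permutations of its ports that preserve their numbers of ones. These numbers are independent binomial variables with at least $L^5$ trials. Each takes any one value with probability at most $\alpha=O(\sqrt{\kappa/L^5})$. So the expected number of orderings is at most
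\[
\sum_{\sigma\in\mathrm{Sym}(r)}\alpha^{\,r-\mathrm{cycles}(\sigma)}=\prod_{j=1}^{r-1}(1+j\alpha)\le e^{16L^2\alpha}=O(1).
\]
Each ordering costs $n^{O(1)}\exp(O(\log^aL))$, including the work of forming generators from the admissible ones. All other work costs $n^{O(1)}\exp(O(\log^aD))$. Since $L$ and $D$ are polynomial in $\kappa$, the stated bound follows. For the last assertion of the theorem, take $\kappa=\lceil\max(1/\varepsilon,\kappa_0,\log^{a+1}n)\rceil$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
A $(k/n)$-random labeling has exactly $k$ ones with probability at least $1/(n+1)$, and it is then uniform among $k$-sets. Conditioning on this event multiplies the expected time by at most $n+1$. For a uniform subset, take $p=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\lambda$ mark the target set, and apply Markov's inequality to the maximum running time in Theorem~\ref{thm:main}.
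\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prim}]
A coherent configuration is primitive if it has one fiber and every non-diagonal color is a connected relation. Babai~\cite{B81} proved that in a primitive configuration with at least three colors, $d(u,v)=\Omega(\sqrt n)$ for all $u\ne v$. Take $\delta=10^{-10}$ and $\kappa=\lceil2n^{\delta}\rceil$. For large $n$, every pair of distinct nodes has $d(u,v)>D$. So no node is redundant, and the compression is the configuration itself. Theorem~\ref{thm:sep} now gives the claim.
\end{proof}

\end{document}
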